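# Distributional Policy Evaluation: a Square-Root Law for the Generalization Error of Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zamboni, Metelli and Restelli (2023) bound the KL error of Maximum Entropy (Max-Ent) policy evaluation by a training term plus a Rademacher penalty. With $M$ features, even the best bounds of this kind can overestimate the error by $\varepsilon$, relative to the range of the fitted log-density, at order $M/\varepsilon^2$ sample sizes. We replace the penalty by a computable correction. With probability $1-\delta$, it is accurate to $\varepsilon$, from above and below, at all but
$$O\big((\sqrt M+\log(1/\delta))/\varepsilon^2\big)$$
sample sizes. The model is always fitted to all available data, no eigenvalue condition is needed, and the representation may be learned from the same data. We prove a matching lower bound for learned representations, and for plain Max-Ent when $\varepsilon\ge M^{-1/4}\sqrt{\log M}$. We also show that exceptions must be allowed: any bound valid at each sample size can be loose at $\Omega(M/\log M)$ of them, even at constant accuracy. For state aggregation, the dependence on the number of states can be made polylogarithmic.

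## 1 Introduction

Distributional policy evaluation estimates the law of the return of a policy. Zamboni et al. [2023] treat it as Max-Ent density estimation. Their main theorem states that, with probability $1-\delta$ and up to neglected higher-order terms,
$$
KL(\eta^\pi\|\hat\eta)\precsim -H(\eta^\pi)+\tilde{\mathcal L}(\hat\eta)+10\|\hat\lambda\|_1\Big(\mathcal R_N(\Phi)+F\sqrt{\tfrac{\log(1/\delta)}{2N}}\Big), \tag{1}
$$
provided the empirical feature covariance is nonsingular. The entropy term is common to all models, so the rest of (1) can be used to compare representations. Such a comparison is informative only if the bound is close to the true error.

Q1: *How many samples does it cost to know the error of the Max-Ent solution to a given accuracy?*

We measure cost as is customary in reinforcement learning [Kakade, 2003, Dann et al., 2017]. Samples arrive one at a time, and we count the sample sizes at which the answer is inaccurate. Uniform convergence gives a count linear in the number $M$ of features. Section 3 reduces it to order $\sqrt M$. At typical sample sizes, the uncertainty therefore falls from $\sqrt{M/N}$ to $M^{1/4}/\sqrt N$, which is informative for $M\ll N^2$ instead of $M\ll N$.

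Bound (1) concerns a fixed feature set, whereas representation learning chooses the features after seeing the data.

Q2: *Does the guarantee survive representation learning, and is it the best possible?*

Our theorem covers every rule that selects a model within the span of the features. Section 4 strengthens it for state aggregation. Section 5 proves its optimality and shows that no bound of the type (1) can match it.

## 2 Preliminaries

### 2.1 Distributions of Returns

A policy $\pi$ in a Markov decision process induces a joint law $\eta^\pi$ of the initial state and the discounted return, on a space $\mathcal X$. Independent trajectories give i.i.d. samples $x_1,x_2,\ldots\sim\eta^\pi$. Densities and entropy are taken with respect to a finite measure $\nu$. Whenever we write a KL divergence, we assume that $H(\eta^\pi)$ is finite. The letters $c,C$ denote positive universal constants.

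### 2.2 Maximum Entropy Estimation

Let $f=(f_1,\ldots,f_M)$ be features with $|f_j|\le F$, mean $\mu$ and empirical mean $\hat\mu_N$. Set
$$
\eta_\lambda=e^{\langle\lambda,f\rangle-A(\lambda)},\qquad A(\lambda)=\log\int e^{\langle\lambda,f\rangle}d\nu,\qquad \tilde{\mathcal L}(\eta_\lambda)=A(\lambda)-\langle\lambda,\hat\mu_N\rangle .
$$
*Plain Max-Ent* returns a minimizer $\hat\lambda_N$ of the training loss $\tilde{\mathcal L}$, or $0$ if there is none. More generally, a *rule* is any sequence of measurable maps $(x_1,\ldots,x_N)\mapsto\hat\lambda_N\in\mathbb R^M$. This includes regularized Max-Ent, and Max-Ent on data-dependent features in the span of $f$. Writing $\hat\eta_N=\eta_{\hat\lambda_N}$, we have the identity
$$
KL(\eta^\pi\|\hat\eta_N)=-H(\eta^\pi)+\tilde{\mathcal L}(\hat\eta_N)+\Delta_N,\qquad \Delta_N=\langle\hat\lambda_N,\hat\mu_N-\mu\rangle. \tag{2}
$$

We measure multipliers by the span of the log-density,
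$$
\|\lambda\|_{\rm sp}=\sup_{x,x'}\langle\lambda,f(x)-f(x')\rangle\le 2F\|\lambda\|_1 ,
$$
and write $\|y\|_*=\sup\{\langle\lambda,y\rangle:\|\lambda\|_{\rm sp}\le1\}$. The span does not depend on the basis of features.

John's theorem [John, 1948] states that a symmetric convex body in $\mathbb R^d$ has a linear image lying between the Euclidean balls of radii $1$ and $\sqrt d$. Apply it to the closed convex hull of $\{f(x)-f(x')\}$, within its linear span. This gives coordinates, depending only on the features, in which
$$
\|f(x)-f(x')\|_2\le\sqrt M,\qquad \|\lambda\|_2\le\|\lambda\|_{\rm sp}. \tag{3}
$$

### 2.3 Bounds at a Fixed Sample Size

Each of the following known bounds holds with probability $1-\delta$:
$$
\Delta_N\le\|\hat\lambda_N\|_1\Big(2\mathcal R_N(\Phi)+6F\sqrt{\tfrac{\log(1/\delta)}{2N}}\Big),\qquad
\Delta_N\le\|\hat\lambda_N\|_{\rm sp}\frac{\sqrt M+\sqrt{\log(1/\delta)}}{\sqrt{2N}}. \tag{4}
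$$
Here $\mathcal R_N(\Phi)=\mathbb E_\sigma\max_j|N^{-1}\sum_t\sigma_tf_j(x_t)|$.

The first is the Hölder argument of Dudík et al. [2004], followed by symmetrization and McDiarmid's inequality for $\|\hat\mu_N-\mu\|_\infty-2\mathcal R_N(\Phi)$. It already implies (1), without the eigenvalue condition. The second follows from (3) and McDiarmid's inequality for $\|\hat\mu_N-\mu\|_*$. We therefore take (4) as the baseline to improve.

## 3 Distributional Policy Evaluation: Tracking the Generalization Gap

Given estimates $\hat B_N$ of $\Delta_N$, each computed from the first $N$ samples, define the *exceptional set*
$$
\mathcal E(\varepsilon)=\big\{N\ge1:\ |\hat B_N-\Delta_N|>\varepsilon\|\hat\lambda_N\|_{\rm sp}\big\}.
$$
Work in the coordinates (3). Let $u_N=\hat\lambda_N/\|\hat\lambda_N\|_{\rm sp}$, with $u_N=0$ if the denominator vanishes. Estimating $\Delta_N$ amounts to estimating $\langle u_N,\mu\rangle$.

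Algorithm 1 maintains a second moment estimate $v$ for this purpose. It audits past directions $u_N$ on later samples, and corrects $v$ when an audit fails. It never changes the fitted model.

---

**Algorithm 1** Audited Moment Tracking

**Require:** $\varepsilon,\delta\in(0,1)$. Set $T=\lceil160/\varepsilon^2\rceil$ and $K=\lceil\sqrt M+\log(4/\delta)\rceil$.

1. For $N\le KT$, report $a_N=\langle u_N,\hat\mu_N\rangle$.
2. For each phase $i=1,2,\ldots$, let $n_i$ be the number of samples read so far, and set $v\leftarrow\hat\mu_{n_i}$. Call the phase *active* if $n_i<4M/\varepsilon^2$. Run $2^iK$ epochs of $iT$ samples each, as follows.
   - **Report.** For every $N$ in the epoch, output $a_N=\langle u_N,v\rangle$.
   - **Audit** (active phases). Let $\bar f$ be the mean of $f$ over the epoch. If a probe $u$ from the previous epoch of this phase has $|\langle u,\bar f-v\rangle|>\varepsilon/2$, take one such $u$ and set $v\leftarrow v+\frac\varepsilon4\,\mathrm{sign}(\langle u,\bar f-v\rangle)\,u$.
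   - **Probe** (active phases). Draw $i$ indices $N$ from the epoch, uniformly with replacement. Their directions $u_N$ are the probes of this epoch.

---

To handle all accuracies at once, run copies $j=1,2,\ldots$ with $\varepsilon_j=2^{-j}$ and $\delta_j=\delta/(j(j+1))$. Denote their parameters by $K_j,T_j$ and their outputs by $a_N^{(j)}$. Put $c_N^{(0)}=\langle u_N,\hat\mu_N\rangle$, and let $c_N^{(j)}$ be the projection of $a_N^{(j)}$ onto the interval $c_N^{(j-1)}\pm\varepsilon_{j-1}$. Stop at the last $j$ with $K_jT_j<N$, or at $j=0$ if there is none, and call the result $c_N$. Our correction is
$$
\hat B_N=\|\hat\lambda_N\|_{\rm sp}\big(\langle u_N,\hat\mu_N\rangle-c_N\big). \tag{5}
$$

### 3.1 Generalization Error Bound

**Theorem 1** (Square-root law). *Fix bounded features, any rule, any $\eta^\pi$ and $\delta\in(0,1)$. Write $\ell_\varepsilon=\log(\log(3/\varepsilon)/\delta)$. With probability at least $1-\delta$, simultaneously for all $\varepsilon\in(0,1]$,*
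$$
\Big|KL(\eta^\pi\|\hat\eta_N)-\big(-H(\eta^\pi)+\tilde{\mathcal L}(\hat\eta_N)+\hat B_N\big)\Big|\le\varepsilon\|\hat\lambda_N\|_{\rm sp}
$$
*for all $N$ outside a set $\mathcal E(\varepsilon)$ that satisfies*
$$
|\mathcal E(\varepsilon)|\le C\,\frac{\sqrt M+\ell_\varepsilon}{\varepsilon^2},\qquad
\mathcal E(\varepsilon)\subseteq\Big[1,\ C\,\frac{M+\ell_\varepsilon}{\varepsilon^2}\Big]. \tag{6}
$$
*For one prescribed $\varepsilon<1$, a single copy of Algorithm 1 gives the same result with $\log(1/\delta)$ in place of $\ell_\varepsilon$.*

The inclusion in (6) says that the uniform-convergence rate is retained at *every* $N$, up to an iterated logarithm. The cardinality bound is the improvement. On the same event, for all $n$ and $\alpha\in(0,1)$, all but $\alpha n$ of the sample sizes $N\le n$ satisfy
$$
|\hat B_N-\Delta_N|\le C\|\hat\lambda_N\|_{\rm sp}\,\frac{M^{1/4}+\sqrt{\log(\log(3n)/\delta)}}{\sqrt{\alpha n}}. \tag{7}
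$$
This follows by solving (6) for $\varepsilon$. If the solution exceeds $1$, use the deterministic bound $|\hat B_N-\Delta_N|\le3\|\hat\lambda_N\|_{\rm sp}$ from Appendix A.

For an upper bound on the KL error, one can take the smaller of $\hat B_N+\varepsilon\|\hat\lambda_N\|_{\rm sp}$ and (4), adding the failure probabilities. The result never exceeds the right side of (1). This is worth doing because the $\ell_1$ bound can be the better one for sparse multipliers.

The theorem does not identify the exceptional sample sizes, and it does not claim (7) at a prescribed $N$. Theorem 3(c) shows that some such qualification is necessary.

### 3.2 Proof Sketch

After $n$ samples, the empirical moments are at squared distance about $M/n$ from $\mu$. Each correction removes about $\varepsilon^2$ of that distance, so there are about $M/(n\varepsilon^2)$ corrections at most. A persistent error is detected within about $1/\varepsilon^2$ samples. Counting the first $n$ sample sizes as exceptions gives
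$$
n+\frac{M}{n\varepsilon^4},
$$
which is of order $\sqrt M/\varepsilon^2$ at the best $n$. Random probes and growing epochs avoid a factor $\log M$. A nearby surrogate for $\mu$ makes the confidence term additive. Appendix A gives the full proof.

## 4 Representation Learning with State Aggregation

Let $\mathcal X=\mathcal S\times[-G,G]$ with $|\mathcal S|=S$. A partition $(S_j)$ of the states defines the features $g\mathbb 1[s\in S_j]$. They all lie in the span of the $S$ singleton features, and $\|\lambda\|_{\rm sp}=2G\|\lambda\|_\infty$. Scaling the singleton features by $\sqrt S/(2G)$ gives the coordinates (3) explicitly.

Theorem 1 therefore applies, with $M=S$, to any procedure for choosing the partition. This includes the Progressive Factorization algorithm of Zamboni et al. [2023]. For the finest partition and multipliers of comparable size, the penalty in (1) falls below $\varepsilon\|\hat\lambda\|_{\rm sp}$ only after order $S^2/\varepsilon^2$ samples. The second bound in (4) needs $S/\varepsilon^2$, while Theorem 1 has order $\sqrt S/\varepsilon^2$ exceptions. At moderate accuracy, one can do much better still.

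**Theorem 2** (State aggregation). *For every rule that uses state-aggregation features and all $\varepsilon,\delta\in(0,1)$, there are computable estimates such that, for every $\eta^\pi$, with probability at least $1-\delta$,*
$$
|\mathcal E(\varepsilon)|\le C\,\varepsilon^{-4}\log(2S)\log\frac{2S}{\varepsilon\delta}.
$$

The proof, in Appendix B, replaces the additive correction by a multiplicative one.

## 5 Lower Bounds

An *instance* consists of $(\mathcal X,\nu,f)$ and a rule. In the next theorem, the estimates may be randomized and may use full knowledge of the instance.

**Theorem 3** (Optimality). *There is a universal $c>0$ such that the following hold.*

*(a) Let $M\ge1$ and $\varepsilon,\delta\in(0,c]$. There is an instance with at most $M$ features, whose rule selects one function in their span and returns its Max-Ent solution, with the following property. For every sequence of estimates, some $\eta^\pi$ satisfies*
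$$
\mathbb P\Big(|\mathcal E(\varepsilon)|\ge c\,\frac{\sqrt M+\log(1/\delta)}{\varepsilon^2}\Big)>\delta .
$$

*(b) If also $\varepsilon^2\ge(\log M)/\sqrt M$, the rule in (a) can be taken to be plain Max-Ent.*

*(c) For every $M\ge1/c$ there is a plain Max-Ent instance with at most $M$ features and the following property. Suppose statistics $B_N$ satisfy $\mathbb P(\Delta_N\le B_N)\ge7/8$ for each $N$ and each $\eta^\pi$. Then, for some $\eta^\pi$,*
$$
\mathbb E\,\big|\{N:\ B_N-\Delta_N>\|\hat\lambda_N\|_{\rm sp}/125\}\big|\ge c\,\frac{M}{\log M}.
$$

Part (c) covers (1), (4), and every other distribution-free bound that is valid at each sample size, however it is constructed. On the same instance, at the same accuracy and any fixed confidence, Theorem 1 has $O(\sqrt M)$ exceptions.

All the instances use finite spaces. Any law on such a space is the return law of a one-state process with discount factor zero. To obtain Lebesgue entropy, replace each point $x$ by a return interval of length $\nu(x)$. The proofs are in Appendix C.

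## 6 Discussion

### 6.1 Related Works

**Maximum Entropy and Exponential Families.** Norm-based guarantees go back to Dudík et al. [2004]. Faster rates under curvature and moment conditions are given by Kakade et al. [2010], Ostrovskii and Bach [2021], and Liu and Harchaoui [2023]. Local Rademacher complexities give data-dependent refinements [Koltchinskii, 2006]. These results show that the gap is small on favorable instances, where they can be sharper than (7). Theorem 1 estimates the gap on every instance, including those where it is large.

**Risk Estimation.** For general empirical risk minimizers, the leave-one-out guarantees of Kearns and Ron [1999] are at the uniform-convergence scale. Nachum et al. [2026] prove limits for cross-validation. Ito et al. [2018], Gupta et al. [2021] and Iyengar et al. [2023] correct in-sample bias asymptotically, or under approximate Gaussianity and structural conditions. Wild refitting [Wainwright, 2025] gives upper bounds on fixed-design excess risk. Progressive validation [Blum et al., 1999] also tests past models on later data, but it estimates their average risk. Kong and Valiant [2018] obtain a square-root dependence on dimension for a different target, the best achievable linear prediction error, under assumptions on the covariance. We know of no earlier bound of the form (6).

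**Adaptive Data Analysis.** Correcting a synthetic estimate whenever a query exposes an error is the idea behind private multiplicative weights [Hardt and Rothblum, 2010] and iterative database constructions [Gupta et al., 2012]. We borrow their potential argument, and Theorem 2 is a direct adaptation of it. Here the rule sees all the data, and the square root comes from balancing an empirical starting point against the cost of auditing. Elder [2016] used error-correcting codes to create posterior ambiguity, as our lower bounds do. Our constructions must also sustain the ambiguity over many sample sizes and realize it through Max-Ent.

### 6.2 Conclusions and Future Works

Counted in exceptional sample sizes, the minimax cost of evaluating a Max-Ent model with a learned representation is $\Theta((\sqrt M+\log(1/\delta))/\varepsilon^2)$. For plain Max-Ent we have proved optimality only for $\varepsilon\ge M^{-1/4}\sqrt{\log M}$, and we make no such claim at finer accuracies. We also leave unresolved the exact rate for state aggregation and the case of a single dependent trajectory.

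## A Main Proof and Lemmas

**Contribution Highlights.** Lemma 1 uses standard concentration to separate the dimension from the confidence level. Lemma 2 is the main new estimate. The final step combines the accuracy levels. Throughout we use the coordinates (3), so $\|y\|_*\le\|y\|_2$ and $\|u_N\|_2\le1$.

### Initial Step

**Lemma 1.** *Suppose $n\varepsilon^2\ge160$. With probability at least $1-e^{-n\varepsilon^2/128}$, there is a vector $\mu^\circ$ with*
$$
\|\hat\mu_n-\mu^\circ\|_2^2\le M/n,\qquad\|\mu^\circ-\mu\|_*\le\varepsilon/8 .
$$

*Proof.* Let $g=\min\{\|\hat\mu_n-\mu-y\|_*:\|y\|_2^2\le M/n\}$. Since $\|f(x)-f(x')\|_*\le1$, changing one sample changes $g$ by at most $1/n$.

By (3), $\mathbb E\|\hat\mu_n-\mu\|_2^2\le M/(2n)$, so $\mathbb P(g=0)\ge1/2$. McDiarmid's lower-tail inequality then gives $\mathbb Eg\le\sqrt{\log 2/(2n)}\le\varepsilon/16$. The upper-tail inequality gives $\mathbb P(g>\varepsilon/8)\le e^{-2n(\varepsilon/16)^2}$. Take $\mu^\circ=\hat\mu_n-y$ for a minimizing $y$. $\square$

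### Intermediate Step

**Lemma 2.** *Call $N$ bad if the output of Algorithm 1 has $|a_N-\langle u_N,\mu\rangle|>\varepsilon$. With probability at least $1-\delta$, there are at most $31KT$ bad indices, and none exceeds $\max\{KT,16M/\varepsilon^2\}$.*

*Proof.* **Phases.** We have $n_i=KT(3+(i-2)2^i)$. Hence $n_i\ge2^{i-1}KT$ and $n_{i+1}\le4n_i$. Except with probability $\sum_ie^{-2^{i-1}K}\le2e^{-K}$, Lemma 1 supplies a vector $\mu_i^\circ$ at the start of every phase. On this event, an inactive phase has $\|v-\mu\|_*\le\varepsilon/2+\varepsilon/8$ and contains no bad index. This proves the last assertion.

From now on, $e$ ranges over the finitely many epochs of active phases, and $i_e$ is the phase of $e$.

**Audit errors.** Let $Z_e$ be the largest value of $|\langle u,\bar f-\mu\rangle|$ over the probes $u$ of epoch $e$, where $\bar f$ averages the next $i_eT$ samples. For the last epoch of a phase, we carry out this audit and its possible correction only in the analysis, as if the phase continued.

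Put $\zeta_e=(8Z_e/\varepsilon-1)_+$ and write $i=i_e$. Condition on everything up to and including the draw of these probes. Each $\langle u,f\rangle$ has range at most $1$, so Hoeffding's inequality gives, for $t\ge0$,
$$
\mathbb P(\zeta_e>t\mid\text{past})\le2i\,e^{-5i(1+t)^2}\le e^{-4i}e^{-10it}.
$$
Integrating gives $\mathbb E[e^{i\zeta_e}\mid\text{past}]\le1+e^{-4i}$. All earlier $\zeta$'s are determined by this past. Thus $W=\sum_ei_e\zeta_e$ satisfies
$$
\mathbb Ee^W\le\exp\Big(K\sum_{i\ge1}2^ie^{-4i}\Big)\le e^K .
$$
Hence $W\le2K$ except with probability $e^{-K}$.

**Number of corrections.** Suppose the audit of epoch $e$ causes a correction along $u$ with sign $\sigma$. Then $\sigma\langle u,\mu_i^\circ-v\rangle\ge\varepsilon/2-Z_e-\varepsilon/8$. The change in $\|v-\mu_i^\circ\|_2^2$ is therefore at most
$$
-\frac\varepsilon2\Big(\frac{3\varepsilon}8-Z_e\Big)+\frac{\varepsilon^2}{16}\le\frac{\varepsilon^2}{16}(\zeta_e-1).
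$$
This squared distance is nonnegative and starts at no more than $M/n_i$. So the number $U_i$ of corrections in phase $i$ obeys
$$
U_i\le\frac{16M}{n_i\varepsilon^2}+\sum_{e:\,i_e=i}\zeta_e .
$$

**Detected errors.** Let $h_e=1$ if some probe of epoch $e$ has a bad index, and $h_e=0$ otherwise. Suppose $h_e=1$ and $Z_e\le\varepsilon/2$. Then either $v$ is corrected at the end of epoch $e$, or it is unchanged and the audit of $e$ forces a correction. Each correction is charged in this way by at most two epochs. If instead $Z_e>\varepsilon/2$, then $\zeta_e>1$. Consequently
$$
\sum_ei_eh_e\le2\sum_iiU_i+W\le\frac{32M}{160K}\sum_{i\ge1}\frac i{2^{i-1}}+3W\le7K, \tag{8}
$$
where we used $M\le K^2$.

**All errors.** Let $Ty_e$ be the number of bad indices in epoch $e$, so that $0\le y_e\le i$. This number is determined before the probes are drawn. The probes miss every bad index with probability $(1-y_e/i)^i\le e^{-y_e}$. Since $e^{y_e/2-2i}\le1/2$,
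$$
\mathbb E[e^{y_e/2-2ih_e}\mid\text{past}]\le e^{-y_e/2}+\tfrac12(1-e^{-y_e})\le1 .
$$
By iterated conditioning and Markov's inequality, $\sum_ey_e\le2K+4\sum_ei_eh_e$ except with probability $e^{-K}$. By (8), the right side is at most $30K$. Adding the first $KT$ indices gives $31KT$. The total failure probability is at most $4e^{-K}\le\delta$. $\square$

### Final Step

*Proof of Theorem 1.* By (2) and (5),
$$
|\hat B_N-\Delta_N|=\|\hat\lambda_N\|_{\rm sp}\,|c_N-\langle u_N,\mu\rangle|.
$$
For a prescribed $\varepsilon$, take $c_N=a_N$ and apply Lemma 2.

For the simultaneous statement, Lemma 2 holds for all copies with probability at least $1-\sum_j\delta_j=1-\delta$. The value $c_N^{(0)}$ is always within $\varepsilon_0=1$ of $\langle u_N,\mu\rangle$.

Suppose that $N>K_jT_j$ and that $N$ is not bad for copies $1,\ldots,j$. Projection onto an interval containing the target cannot increase the error. By induction, $c_N^{(j)}$ has error at most $\varepsilon_j$. Later projections move it by at most $\sum_{l\ge j}\varepsilon_l=2\varepsilon_j$. Thus $c_N$ has error at most $3\varepsilon_j$. The case $j=0$ shows that its error never exceeds $3$.

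Given $\varepsilon$, choose the least $j$ with $3\varepsilon_j\le\varepsilon$. Then
$$
|\mathcal E(\varepsilon)|\le K_jT_j+31\sum_{l\le j}K_lT_l\le CK_jT_j ,
$$
and no element of $\mathcal E(\varepsilon)$ exceeds $\max\{K_jT_j,16M/\varepsilon_j^2\}$. Finally, $T_j\le C/\varepsilon^2$ and $K_j\le C(\sqrt M+\ell_\varepsilon)$. $\square$

## B Proof of Theorem 2

Put $n_*=\lceil160(S+\log(2/\delta))/\varepsilon^2\rceil$. By Lemma 1, $\|\hat\mu_{n_*}-\mu\|_*\le\varepsilon$ with probability at least $1-\delta/2$. For $N\ge n_*$, use (5) with $c_N=\langle u_N,\hat\mu_{n_*}\rangle$.

Let $\mathcal V$ consist of the $2S$ vectors $f(s,\pm G)$. Their convex hull contains $f(\mathcal X)$, so $\mu$ is the mean of a distribution $p^*$ on $\mathcal V$. Maintain a distribution $p$ on $\mathcal V$, initially uniform, with mean $v$. For $N<n_*$, use $c_N=\langle u_N,v\rangle$.

Use epochs of length $T'=\lceil32\log(4n_*/\delta)/\varepsilon^2\rceil$. Audit every $u_N$ with $N<n_*$ on the following epoch. If some audited $u$ has $\sigma\langle u,\bar f-v\rangle>\varepsilon/2$ for a sign $\sigma$, take one such pair and update
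$$
p'(y)\propto p(y)e^{\sigma\varepsilon\langle u,y\rangle}.
$$
By Hoeffding's inequality, all audits satisfy $|\langle u,\bar f-\mu\rangle|\le\varepsilon/8$ with probability at least $1-\delta/2$. On that event, Hoeffding's lemma gives
$$
KL(p^*\|p')-KL(p^*\|p)\le-\varepsilon\sigma\langle u,\mu-v\rangle+\varepsilon^2/8\le-\varepsilon^2/4 .
$$
There are therefore at most $4\log(2S)/\varepsilon^2$ updates. An epoch containing an exception has an update at its own end or at the end of the next epoch. Hence $|\mathcal E(\varepsilon)|\le8T'\log(2S)/\varepsilon^2$. $\square$

## C Proof of Theorem 3

Since $\langle\hat\lambda_N,\hat\mu_N\rangle$ is observed, estimating $\Delta_N$ is equivalent to estimating $\langle\hat\lambda_N,\mu\rangle$. We first construct a selection rule for which this is difficult. We then show that plain Max-Ent can imitate it.

### C.1 A Hard Selection Rule

Let $0<\beta\le1/2$ and $\theta=(\theta_1,\ldots,\theta_m)$ with $\theta_j\in\{\pm1\}^m$. Under $P_\theta$, a sample is a pair $(s,b)$. The state $s$ is uniform on $[m]$. Given $s$, the signs $b_1,\ldots,b_m$ are independent, with means $\beta\theta_{j,s}$.

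For $v\in\{\pm1\}^m$, let $u_{j,v}(s,b)=v_sb_j$. It lies in the span of the $m^2$ features $b_j\mathbb 1[s=s']$, and its mean is $\beta\langle v,\theta_j\rangle/m$.

**Lemma 3.** *Let $m\ge C$ and $n=\lfloor m/(16\beta^2)\rfloor$. There are a prior on $\theta$ and a rule selecting some $u_{j,v}$ from the unordered sample such that the following holds for all estimators. With probability at least $1/1152$, averaged over the prior and over $n\le N<2n$, the selected function has positive empirical mean and the estimate of its true mean errs by at least $\beta/4$.*

*Proof.* **Construction.** For each $j\in[m]$, draw $2^j$ independent uniform codewords $v_{j,k}\in\{\pm1\}^m$. Independently for each $j$, declare row $j$ *coded* or *free*, with equal probabilities. A coded row has a uniform label $k$, and $\theta_j=v_{j,k}$. A free row is uniform on $\{\pm1\}^m$.

Fix $N$. Let $y_{j,s}$ be the sum of the bits $b_j$ observed at state $s$, and let $a=\operatorname{artanh}\beta\le1.1\beta$. The likelihood ratio of $\theta_j=v$ against the uniform mixture is
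$$
\Lambda_j(v)=\prod_s\frac{e^{av_sy_{j,s}}}{\cosh(ay_{j,s})}.
$$
It is at most $2^m$, and its average over $v$ is $1$.

Call $(j,k)$ a *candidate* if $\Lambda_j(v_{j,k})\in I_j=[2^{j+2},2^{j+3})$. The rule selects $u_{j,v_{j,k}}$ for the first candidate, or a fixed function if there is none. A candidate has $\langle v_{j,k},y_j\rangle>0$, hence positive empirical mean.

For the analysis, draw $w_j\in\{\pm1\}^m$ with probabilities $2^{-m}\Lambda_j(w_j)$. Let $E$ be the event that there is exactly one candidate $(j,k)$, that row $j$ is coded with label $k$, and that $\langle\theta_j,w_j\rangle\le m/2$.

**A single row.** For now, probabilities also average over the codewords, so each $\theta_j$ is uniform. Since $N\beta^2\le m/8$, we have $\mathbb Ey_{j,s}^2\le9N/(8m)$. The vector $w_j$ is a draw from the posterior under the uniform prior, so
$$
\mathbb E\langle\theta_j,w_j\rangle/m=\mathbb E\tanh^2(ay_{j,1})\le1/4 .
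$$
Markov's inequality for $1+\langle\theta_j,w_j\rangle/m$ gives $\mathbb P(\langle\theta_j,w_j\rangle\le m/2)\ge1/6$.

For fixed $v$, consider the event $\langle v,y_j\rangle\ge N\beta/2$. By Chebyshev's inequality, it fails with probability at most $4/(N\beta^2)$ when $\theta_j=v$. It holds with probability at most $8/(N\beta^2)$ under the uniform mixture. A change of measure gives
$$
\mathbb P(\Lambda_j(\theta_j)<8)\le68/(N\beta^2).
$$
Since $N\beta^2\ge m/16-1$, for large $m$ we obtain
$$
\mathbb P\big(\Lambda_j(\theta_j)\ge8,\ \langle\theta_j,w_j\rangle\le m/2\big)\ge1/12 . \tag{9}
$$

**Probability of $E$.** Condition on the observed states. The rows are then independent, and the pair $(\Lambda_j(\theta_j),\langle\theta_j,w_j\rangle)$ has the same law for every $j$. Let $q_j$ be the probability that $\Lambda_j(\theta_j)\in I_j$. Let $q_j'$ be the probability that, in addition, $\langle\theta_j,w_j\rangle\le m/2$. The intervals $I_j$ are disjoint and cover $[8,2^m]$. So $\sum_jq_j\le1$, and (9) gives $\mathbb E\sum_jq_j'\ge1/12$.

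A codeword not used to generate row $j$ is independent of the data. Given the data, it is a candidate with probability at most $2^{-j-2}$, by Markov's inequality. Without conditioning on the bits, that probability is at most $2^{-j-2}q_j$, by a change of measure. Two bounds follow:

- Row $j$ has some candidate with probability at most $q_j/2+q_j/4$.
- With probability at least $\frac12\cdot\frac34q_j'$, row $j$ is coded, its true label is its only candidate, and $\langle\theta_j,w_j\rangle\le m/2$.

By independence, the conditional probability of $E$ is at least $\frac38\sum_jq_j'\,(1-\frac34\sum_lq_l)$. Hence $\mathbb P(E)\ge1/128$. Fix codewords for which this inequality holds on average over $n\le N<2n$.

**Two explanations of the same data.** On $E$, form $\theta'$ by making the selected row free, with value $w_j$. The mean of the selected function differs by at least $\beta/2$ between $\theta$ and $\theta'$. Any estimate thus errs by at least $\beta/4$ for one of them.

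The data determine $(j,k)$, so the replacement is injective. Relative to the uniform-mixture likelihood of row $j$, the weight of the original configuration together with $w_j$ is
$$
\tfrac12\,2^{-j}\Lambda_j(v_{j,k})\cdot2^{-m}\Lambda_j(w_j)\le8\cdot\tfrac12\,2^{-m}\Lambda_j(w_j).
$$
The right side is eight times the weight of the replaced configuration. Hence $\mathbb P(E)$ is at most $1+8$ times the probability of the event in the lemma. $\square$

### C.2 Realizing a Rule by Plain Max-Ent

**Lemma 4.** *Let $Y$ be finite with $|Y|\ge2$, let $V$ be a space of functions on $Y$, and let $\xi>0$. For each $D\subseteq Y$ with $n\le|D|\le2n$, let $u_D\in V$ satisfy $|u_D|\le1$. There are $\kappa>0$ and a plain Max-Ent instance on a finite $\mathcal X\supseteq Y\times\{\pm1\}$, with at most $\dim V+Cn\log|Y|$ features, such that the following holds.*

*Let $\eta^\pi$ be the product of any law $P$ on $Y$ with a fair sign. If the $Y$-components of the sample are distinct and form the set $D$, then*
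$$
\|\hat\lambda\|_{\rm sp}\le3\kappa,\qquad\Big|\langle\hat\lambda,\mu\rangle-\frac\kappa{20}\mathbb E_Pu_D\Big|\le\xi\kappa .
$$

*Proof.* **Features that recognize the sample.** Garnaev and Gluskin [1984] prove that, for $1\le d\le Q$, there is a subspace of $\mathbb R^Q$ of codimension at most $d$ on which
$$
\|z\|_2\le C\sqrt{\log(eQ/d)/d}\,\|z\|_1 .
$$
By Cauchy–Schwarz, there is therefore a subspace $\mathcal Z\subseteq\mathbb R^Y$, possibly zero, of codimension at most $Cn\log|Y|$, on which $\|z_D\|_1\le\frac12\|z_{Y\setminus D}\|_1$ whenever $|D|\le2n$.

We now form a dual certificate, as in compressed sensing [Candès and Tao, 2005]. Given signs $(\sigma_y)_{y\in D}$, the functional $z_{Y\setminus D}\mapsto-\sum_{y\in D}\sigma_yz_y$ is well defined for $z\in\mathcal Z$. Its norm with respect to $\ell_1$ is at most $1/2$. By Hahn–Banach, there is $h\in\mathcal Z^\perp$ with $h=\sigma$ on $D$ and $|h|\le1/2$ elsewhere.

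As features on $Y\times\{\pm1\}$, take a basis of $V$ and the functions $(y,\sigma)\mapsto\sigma g(y)$, with $g$ in a basis of $\mathcal Z^\perp$. From now on, let $D$ include its signs. The function $h_D(y,\sigma)=\sigma h(y)$ lies in the feature span. It equals $1$ on $D$, lies in $[-1,1/2]$ elsewhere, and has mean zero under $\eta^\pi$.

**A convex potential.** Let $w_D$ be the coefficient vector of $h_D+u_D/20$, and let $m_D$ be the empirical feature mean of $D$. Define
$$
\psi_D(z)=\langle w_D,z-m_D\rangle-\frac{|D|}{8n}.
$$
For $D'\ne D$, put $p=|D'\setminus D|$ and $q=|D\setminus D'|$. The two empirical laws are within $(p+q)/n$ in total variation. Hence
$$
\psi_D(m_{D'})-\psi_{D'}(m_{D'})\le-\frac p{4n}+\frac{p+q}{10n}-\frac{q-p}{8n}=-\frac{p+q}{40n}<0 .
$$
The convex function $\psi=\max_D\psi_D$ thus agrees with $\psi_D$ near $m_D$.

**The reference measure.** Choose $\rho>0$ so that this agreement holds on $\operatorname{conv}\{m_D\pm\rho e_l\}$ for every $D$, where the $e_l$ are the coordinate vectors. Form $\mathcal X$ by adjoining points with feature vectors $m_D\pm\rho e_l$. For small $\rho$, we have $\|w_D\|_{\rm sp}\le2.5$. Set $\nu(x)=e^{-\kappa\psi(f(x))}$.

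By entropy duality,
$$
A^*(z):=\sup_\lambda\{\langle\lambda,z\rangle-A(\lambda)\}=\min_{r:\,\mathbb E_rf=z}\ \sum_xr(x)\big[\kappa\psi(f(x))+\log r(x)\big].
$$
On each of the convex hulls above,
$$
\kappa\psi-\log|\mathcal X|\le A^*\le\kappa\psi .
$$
The lower bound uses Jensen's inequality. The upper bound uses a law supported on the adjoined points.

Since $m_D$ is interior to $\operatorname{conv}f(\mathcal X)$, the Max-Ent multiplier exists and is a subgradient of $A^*$ at $m_D$. The subgradient inequality at $m_D\pm\rho e_l$ gives
$$
\|\hat\lambda-\kappa w_D\|_\infty\le\rho^{-1}\log|\mathcal X| .
$$
The right side does not depend on $\kappa$, and $\langle w_D,\mu\rangle=\mathbb E_Pu_D/20$. Take $\kappa$ large. $\square$

### C.3 Proof of Parts (a) and (b)

It suffices to prove the two terms separately and use the instance for the larger one. For bounded $M$, the confidence term suffices.

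**The confidence term.** Take plain Max-Ent on $\mathcal X=\{-5,0,1,2\}$, with counting measure and $f(x)=x$. Let $\eta^\pi$ be Bernoulli$(1/2\pm8\varepsilon)$. The multiplier is always finite and nonzero, and $\|\lambda\|_{\rm sp}=7|\lambda|$. Every non-exceptional estimate therefore identifies the sign.

Suppose there are at most $k$ exceptions with probability $1-\delta$ under both laws. A majority vote over $N\le2k+1$ then identifies the law with error probability at most $\delta$. The two laws have KL divergence at most $C\varepsilon^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-C(2k+1)\varepsilon^2}$. Hence $k\ge c\log(1/\delta)/\varepsilon^2$.

**The dimension term in (a).** Apply Lemma 3 with $m=\lfloor\sqrt M\rfloor$ and $\beta=17\varepsilon$. Use counting measure on $[m]\times\{-2,\ldots,2\}^m$, and fit Max-Ent to the selected function.

When its empirical mean is positive, its coefficient $t$ is finite and positive, and $\|\hat\lambda\|_{\rm sp}=4t$. An error of $\beta/4>4\varepsilon$ in its mean makes $N$ exceptional. The expected number of exceptions in $[n,2n)$ is thus at least $c'n$, where $c'=1/1152$. That number is at most $n$. So, for some $\theta$, it is at least $c'n/2$ with probability at least $c'/2$. Finally, $n\ge c\sqrt M/\varepsilon^2$.

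**The dimension term in (b).** Take $\beta=300\varepsilon$ and $m=\lfloor c_0\sqrt M\rfloor$, for a small constant $c_0$. Before applying Lemma 4, we shrink the sample space by a soft-covering argument [cf. Cuff, 2013].

Let $\Gamma=(1+\beta^2)^m$ and $R=\lceil\Gamma n^{10}\rceil$. Draw a list $b^1,\ldots,b^R$ of independent uniform sign vectors. On $Y=[m]\times[R]$, define
$$
P'_\theta(s,r)=\frac{W_s(b^r)}{mRZ_s},\qquad W_s(b)=\prod_j(1+\beta\theta_{j,s}b_j),\qquad Z_s=\frac1R\sum_rW_s(b^r).
$$
Apply the prior and rule of Lemma 3 to the pairs $(s,b^r)$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $\beta$. Note that $m\le Cn$.

For uniform $b$, we have $\mathbb EW_s=1$, $\mathbb EW_sb_j=\beta\theta_{j,s}$ and $\mathbb EW_s^2=\Gamma$. By Chebyshev's inequality, with probability $1-o(1)$, all $s$ and $j$ satisfy
$$
|Z_s-1|\le n^{-2},\qquad\Big|\frac1R\sum_rW_s(b^r)b^r_j-\beta\theta_{j,s}\Big|\le n^{-2}. \tag{10}
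$$
Under (10), the means of every $u_{j,v}$ under $P'_\theta$ and $P_\theta$ differ by at most $4n^{-2}\le\varepsilon$. The probability that (10) holds and some sampled index $r$ repeats is at most $4N^2\Gamma/R=o(1)$.

Relative to a uniform list and uniform samples from $Y$, the joint density of the list and the sample is $\prod_tW_{s_t}(b^{r_t})/Z_{s_t}$. On (10), and with distinct indices, this is at most $(1-n^{-2})^{-2n}=1+o(1)$ times the density of the following experiment:

1. Draw $N$ samples from $P_\theta$.
2. Place their bit vectors at uniformly chosen distinct positions of the list.
3. Fill the other positions uniformly.

The last two steps do not use $\theta$, so Lemma 3 applies to this experiment. It follows that every estimator of the selected mean under $P'_\theta$, even one that knows the list, errs by more than $61\varepsilon$ with average probability at least $c'-o(1)$. Here we used $61\varepsilon+\varepsilon<\beta/4$. The same holds if we count only samples with distinct indices. By averaging the Bayes error over lists, we can fix one list for which this holds for all estimators.

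Apply Lemma 4 with $\xi=\varepsilon/20$. A non-exceptional estimate determines the selected mean to within $60\varepsilon+20\xi=61\varepsilon$. We conclude as in (a).

It remains to count the features. There are at most
$$
m^2+Cn\log(mR)\le C(m^2+n\log n)
$$
of them, since $\log\Gamma\le m\beta^2$. The hypothesis on $\varepsilon$ gives $n\le c_0M/\log M$. The total is therefore at most $M$ when $c_0$ is small. $\square$

### C.4 Proof of Part (c)

**Construction.** Let $m=16n$, and work over $\mathbb F_2$. Fix vectors $l_a\in\mathbb F_2^m$ for $a\in[n^3]$, and matrices $G_N\in\mathbb F_2^{m\times N}$ for $n\le N<2n$. Given hidden vectors $v,r\in\mathbb F_2^m$, a sample is
$$
(a,s,b,t),\qquad a\text{ and }s\text{ independent and uniform},\qquad b=v_s,\qquad t=r_s+\langle l_a,v\rangle .
$$

Suppose the $N$ sampled values of $a$ are distinct. In each visited state, call the sample with the least $a$ its *leader*. The leader gives the equation $v_s=b$. Every other sample in that state gives
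$$
\langle l_a+l_{a'},v\rangle=t+t',
$$
where $a',t'$ belong to the leader. We obtain exactly $N$ equations, written $Jv=y$.

Let $I_N$ be the event that the $a$'s are distinct and $JG_N$ is invertible. On $I_N$, put $\hat v=G_N(JG_N)^{-1}y$ and select
$$
u_D(a,s,b,t)=-(-1)^{b+\hat v_s}.
$$
Otherwise select $0$. These functions lie in a space of dimension $m$.

If the $l_a$ and $G_N$ are drawn uniformly, then with probability $1-o(1)$ the $a$'s are distinct and $J$ has rank $N$. Indeed, the leader rows are distinct coordinate vectors, and the other rows are independent and uniform. Given this, $JG_N$ is uniform, and it is invertible with probability greater than $0.28$. For large $n$, we can therefore fix the $l_a$ and $G_N$ so that $\mathbb P(I_N)$ averages at least $1/4$ over $n\le N<2n$.

Lemma 4, with $\xi=1/4000$, realizes this rule by plain Max-Ent with $O(n\log n)$ features. We may thus take $n\ge cM/\log M$.

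**Indistinguishable priors.** Let $r$ be uniform and independent of $v$. Under the prior $\Pi_0$, let $v$ be uniform. Under $\Pi_N$, let $v=G_Nz$ with $z$ uniform.

Given the pairs $(a,s)$, the sample is determined by $y$ and the leaders' values of $t$. On $I_N$, these are independent and uniform under both priors. The two sample laws therefore agree on $I_N$.

Under $\Pi_N$, on $I_N$, we have $\hat v=v$ and hence $\mathbb E_Pu_D=-1$.

Under $\Pi_0$, given a sample in $I_N$, the vector $v$ is uniform on $\hat v+\ker J$, which has $2^{m-N}$ elements. At most $2^me^{-m/8}$ vectors lie within Hamming distance $m/4$ of $\hat v$. Thus $\mathbb E_Pu_D\ge-1/2$, except with conditional probability $2^Ne^{-m/8}=o(1)$.

**Conclusion.** Put $Q_N=\langle\hat\lambda_N,\hat\mu_N\rangle-B_N$, so that $B_N-\Delta_N=\langle\hat\lambda_N,\mu\rangle-Q_N$. Validity of $B_N$ under $\Pi_N$ gives
$$
\mathbb P\big(I_N,\ Q_N\le-\kappa/20+\xi\kappa\big)\ge\mathbb P(I_N)-1/8 .
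$$
This event is observable and contained in $I_N$, so it has the same probability under $\Pi_0$. Hence, under $\Pi_0$, with probability at least $\mathbb P(I_N)-1/8-o(1)$,
$$
B_N-\Delta_N\ge\kappa/40-2\xi\kappa>\|\hat\lambda_N\|_{\rm sp}/125 .
$$
The prior $\Pi_0$ does not depend on $N$. Summing over $n\le N<2n$ gives at least $n/10$ such sample sizes in expectation, for large $n$. Some law in the support of $\Pi_0$ attains this expectation. $\square$
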